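\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\NR}{\mathcal{N}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Eu}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{From Orthogonal Orbits to Unlabelled Slices:\\
Rigidity and Flexibility of the Radon--CDT\\ for Measurable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unlabelled Radon--CDT Slices of Measurable Sets}
\institute{}
\maketitle

\begin{abstract}
The normalized Radon cumulative distribution transform is affine invariant up to a relabelling of the projection directions. We ask whether a bounded measurable planar set, with no regularity at all, is still determined when the labels are discarded. If its curve of normalized slices is locally injective, then any infinite collection of these slices determines its affine class among all such sets. Without this hypothesis, uniqueness can fail even when all slices are known in their cyclic order. By convex integration, we construct two affinely inequivalent, mirror-symmetric measurable sets whose X-rays agree after an analytic reparametrization of the directions. No reparametrization-invariant feature, including total variation, separates them. In every dimension $d\ge4$, we also find inequivalent analytic convex bodies whose whitened slices in a uniformly random direction have the same law.
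\end{abstract}

\section{Introduction}

The \emph{Radon cumulative distribution transform} (R-CDT) describes an image by the quantile functions of its projections \cite{KPR}. In the \emph{normalized R-CDT} (NR-CDT), each of these slices is standardized, so that an affine map merely relabels the directions \cite{BBB1,BBB2}. Sonis, Bresch and Kutyniok \cite{SBK} showed that information is lost if one retains only the set of values at each quantile level. Their counterexample is atomic and does not cover aggregation by total variation. They recover injectivity by whitening, keeping the labels, and aligning over the orthogonal group. This leaves open whether the labels are needed at all: does the unordered set of entire normalized slices determine a shape?

This is a problem of tomography with unknown angles, shifts and magnifications. For unknown angles, Goncharov \cite{Gon} and Basu and Bresler \cite{BB} proved uniqueness under nondegeneracy conditions on moments. Lamberg and Ylinen \cite{LY} showed that infinitely many projections determine an object whose moments are sufficiently asymmetric. Random directions are studied in \cite{Pan}. These results concern general densities. Restricting to binary images might seem to be of little help without boundary regularity, since every integrable function with values in $[0,1]$ has the X-rays of a measurable set in finitely many prescribed directions \cite{GKRS}.

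We study arbitrary bounded measurable sets. In the plane, the decisive property is whether the curve of slices turns back on itself.
\begin{enumerate}
\item[i)] \emph{Rigidity} (Thm.~\ref{thm:rigid}). If the curve is locally injective, then infinitely many unlabelled slices determine the affine class among bounded measurable sets. Rotational symmetries are allowed. The proof uses an energy identity for indicator functions, and the statement is false for smooth gray-scale images.
\item[ii)] \emph{Flexibility} (Thm.~\ref{thm:flex}). There are inequivalent, mirror-symmetric, bounded measurable sets whose X-rays coincide after an analytic diffeomorphism of the circle of directions. This is the main construction of the paper.
\item[iii)] \emph{Higher dimensions} (Thm.~\ref{thm:convex}). For $d\ge4$, even the law of the whitened slices does not determine analytic convex bodies. For $d=3$, the same holds for nonconvex solids.
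\end{enumerate}
The scheme behind ii) is convex integration by localized plane waves, as used for the Euler equations in \cite{DS}. Our constraint is nonlocal: a wave in one image reappears elsewhere in the other. The central step is a Harnack-type estimate, which allows the remaining gray parts of the two images to be removed simultaneously.

\section{Background and Limitation of Unlabelled Slices}

\subsection{Radon Projections and the Set of Normalized Slices}

We write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$, and use polar coordinates $x=re_\vartheta$. Let $\mu$ be a compactly supported probability measure on $\R^2$ with positive definite covariance $\Sigma_\mu$. Its projection $\Rad_\theta[\mu]$ is the law of $\langle x,e_\theta\rangle$. The slice $\NR_\theta[\mu]\in L^2(0,1)$ is the quantile function of this law, standardized to mean $0$ and variance $1$. The object of this paper is the compact set
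\[
\Lambda(\mu)=\{\NR_\theta[\mu]:\theta\in\R\}.
\]
An invertible affine map with linear part $A$ changes $\theta\mapsto\NR_\theta[\mu]$ only by the homeomorphism $e\mapsto A^\top e/|A^\top e|$ of the directions \cite[Prop.~5]{BBB2}. Hence $\Lambda(\mu)$ depends only on the affine class $[\mu]$. Each class contains a \emph{whitened} measure, with mean $0$ and covariance $I$, whose projections are already standardized \cite{SBK}.

For an integrable function $f$, we define $\Rad_\theta[f]$ in the same way and put $\hat f(\xi)=\int f(x)\mathrm e^{-\ii\langle x,\xi\rangle}\dd x$. The Fourier transform of $\Rad_\theta[f]$ is $\rho\mapsto\hat f(\rho e_\theta)$.

\subsection{Binary Images and Turning Directions}

A \emph{binary image} is the uniform probability measure $\mu_K$ on a bounded measurable set $K$ of positive area $|K|$. The function $\Rad_\theta[\one_K]$ is an \emph{X-ray} of $K$. We call $\theta_0$ a \emph{turning direction} of $\mu$ if $\theta\mapsto\NR_\theta[\mu]$ is injective on no neighborhood of $\theta_0$. Every axis of mirror symmetry gives a turning direction. Conversely, turning directions force a weak form of symmetry.

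\begin{proposition}
If $\theta_0$ is a turning direction of $\mu_K$, then the centroids of almost all sections $K\cap\{\langle x,e_{\theta_0}\rangle=s\}$ of positive length lie on one line.
\end{proposition}
\begin{proof}
Both properties are affine covariant, so let $\mu_K$ be whitened. By Rolle's theorem, each moment $\int\langle x,e_\theta\rangle^k\dd\mu_K$ has derivative zero at $\theta_0$. Thus $\langle x,e_{\theta_0}^\perp\rangle$ is orthogonal to all polynomials in $\langle x,e_{\theta_0}\rangle$, and its conditional mean vanishes. \qed
\end{proof}

\subsection{Non-injectivity for Gray-Scale Images}

Let $\Eu=r\partial_r$. The following form of the Bessel recurrences is classical, as is the use of circular harmonics in tomography \cite{Cor}.

\begin{lemma}\label{lem:rec}
Let $k\ge1$ be an integer and $H\in C_c^\infty((0,\infty);\C)$. The two functions
\[
r^{-1}(\Eu+k)H\cdot\mathrm e^{\ii(k-1)\vartheta},\qquad
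r^{-1}(\Eu-k)H\cdot\mathrm e^{\ii(k+1)\vartheta}
\]
have Fourier transforms $F(\rho)\mathrm e^{\ii(k-1)\theta}$ and $F(\rho)\mathrm e^{\ii(k+1)\theta}$ with the same $F$.
\end{lemma}
\begin{proof}
They equal $(\partial_1\mp\ii\partial_2)(H\mathrm e^{\ii k\vartheta})$, and these operators have the symbols $\ii\rho\,\mathrm e^{\mp\ii\theta}$. \qed
\end{proof}

\begin{example}\label{ex:gray}
Take $k=3$ and let $H$ have linearly independent real and imaginary parts. Add $\eps$ times the real part of either function to a smooth, compactly supported radial density $f_0$ that is positive on their supports. For small $\eps>0$, we get probability densities $f_2,f_4$ with
$\hat f_j(\rho e_\theta)=\hat f_0(\rho e_0)+\eps\operatorname{Re}(F(\rho)\mathrm e^{\ii j\theta})$.
They have the same set of projections, all centered and of equal variance because $f_4$ has fourfold symmetry. Their slices traverse one simple closed curve two and four times, respectively. Hence they have no turning direction and the same set $\Lambda$, but are affinely inequivalent.
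\end{example}

\section{Rigidity in the Absence of Turning Directions}

We first show that, without turning directions, different covering numbers are the only possible ambiguity. Moment curves are used in \cite{BB,Gon,LY}, and the dichotomy in the first half of the next proof is known for trigonometric curves \cite{HS}.

\begin{lemma}\label{lem:cover}
Let $\mu,\nu$ be whitened and compactly supported. Assume that $\mu$ has no turning direction and that $\Lambda(\mu)\cap\Lambda(\nu)$ is infinite. After an orthogonal transformation of $\nu$, there are integers $m,n\ge1$ such that
\begin{equation}\label{eq:cover}
\hat\mu(\rho e_\theta)=F(\rho,m\theta),\qquad
\hat\nu(\rho e_\theta)=F(\rho,n\theta),
\end{equation}
where $F(\rho,\alpha)$ is smooth, $2\pi$-periodic in $\alpha$, and $\partial_\alpha F\not\equiv0$.
\end{lemma}
\begin{proof}
The $k$th moments of $\Rad_\theta[\mu]$ and $\Rad_\theta[\nu]$ are Laurent polynomials $p_k(z)$ and $q_k(z)$ in $z=\mathrm e^{\ii\theta}$. They determine the projections. Some $p_{k_0}$ is nonconstant and, being real on the circle, has poles at both $0$ and $\infty$. By L\"uroth's theorem, $\C(p_1,p_2,\dots)=\C(a)$ for a rational function $a$. Write $p_k=P_k\circ a$. The poles of $p_{k_0}$ show that $a^{-1}(\{a(0),a(\infty)\})=\{0,\infty\}$.

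Suppose that $a(0)=a(\infty)$, and move this value to $\infty$ by a M\"obius map. The function $\overline{a(1/\bar z)}$ generates the same field and has the same poles, so it is an affine function of $a$. On the circle, the real and imaginary parts of $a$ are therefore affine in $a$, and one of them is nonconstant. All moments are then functions of one real trigonometric polynomial. Its maximizer is a turning direction, a contradiction.

We may thus assume that $a(0)=0$, $a(\infty)=\infty$, and $a=z^m$. The $P_k$ are Laurent polynomials, and
$\zeta=Q_1(P_1(\zeta),\dots,P_l(\zeta))/Q_2(P_1(\zeta),\dots,P_l(\zeta))$
for some polynomials $Q_1,Q_2$. By assumption, there are infinitely many pairs $(\zeta_i,w_i)$ of unit complex numbers, distinct in each coordinate, with $P_k(\zeta_i)=q_k(w_i)$ for all $k$. Hence $b=(Q_1/Q_2)(q_1,\dots,q_l)$ is a well-defined rational function with $b(w_i)=\zeta_i$ for all but finitely many $i$. It follows that $q_k=P_k\circ b$ for all $k$.

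Since $P_{k_0}$ has poles at $0$ and $\infty$, the function $b$ has no zero or pole in $\C\setminus\{0\}$. Thus $b=cw^n$ with $|c|=1$ and $n\ne0$. Rotating and possibly reflecting $\nu$ gives $c=1$ and $n\ge1$. Take $F(\rho,\alpha)=\sum_{k\ge0}(-\ii\rho)^kP_k(\mathrm e^{\ii\alpha})/k!$. \qed
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\mu_K,\mu_L$ be binary images, and assume that $\mu_K$ has no turning direction. If $\Lambda(\mu_K)\cap\Lambda(\mu_L)$ is infinite, then $\mu_L\in[\mu_K]$.
\end{theorem}
\begin{proof}
We may assume that both measures are whitened and satisfy \eqref{eq:cover}. The density $f=\one_K/|K|$ obeys $f^2=f/|K|$. Plancherel's theorem for $f$ and $xf$ gives
\begin{align*}
\frac{4\pi^2}{|K|}&=\int|\hat f|^2\dd\xi=\int_0^\infty\!\!\int_0^{2\pi}|F|^2\rho\dd\alpha\dd\rho,\\
\frac{8\pi^2}{|K|}&=\int|\nabla\hat f|^2\dd\xi
=\int_0^\infty\!\!\int_0^{2\pi}\Bigl(|\partial_\rho F|^2+\frac{m^2}{\rho^2}|\partial_\alpha F|^2\Bigr)\rho\dd\alpha\dd\rho.
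\end{align*}
The same identities hold for $L$, with $n$ in place of $m$. The first yields $|K|=|L|$. The second then yields $m=n$, because $\partial_\alpha F\not\equiv0$. Hence $\mu_K=\mu_L$. \qed
\end{proof}

On this class, it suffices to apply linear filters in the quantile variable before maximizing over the directions. Moreover, a single slice tells two classes apart.

\begin{corollary}
Let $\mu_K,\mu_L$ be affinely inequivalent binary images, where $\mu_K$ has no turning direction. Then
\begin{enumerate}
\item[i)] $\max_\theta\langle\NR_\theta[\mu_K],w\rangle\ne\max_\theta\langle\NR_\theta[\mu_L],w\rangle$ for some $w\in L^2(0,1)$,
\item[ii)] $\operatorname{dist}(\NR_\theta[\mu_K],\Lambda(\mu_L))>0$ for all but finitely many directions $\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
A locally injective map on the circle has finite fibers, so ii) follows from Thm.~\ref{thm:rigid}. All slices are unit vectors, so any $w\in\Lambda(\mu_K)\setminus\Lambda(\mu_L)$ gives i). \qed
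\end{proof}

\section{Flexibility of Mirror-Symmetric Sets}

We now show that the hypothesis on turning directions cannot be dropped. We start from two gray-scale images whose projections agree up to a fixed relabelling. Then we add oscillations that preserve this relation and push both images to the values $0$ and $1$.

\subsection{Matched Pairs}

The polynomial $B(c)=c+\frac14(1-c^2)$ is an increasing bijection of $[-1,1]$. Let $\phi:\R\to\R$ be the increasing map that fixes each point of $\frac\pi2\mathbb Z$ and satisfies
\begin{equation}\label{eq:phi}
\cos2\phi(\theta)=B(\cos2\theta).
\end{equation}
With $c=\cos2\theta$, differentiation gives
\[
\phi'=\frac{2(2-c)}{\sqrt{(3-c)(5-c)}},\qquad
Y:=\frac1{\phi'^2}-1=\frac{-1+8c-3c^2}{4(2-c)^2}.
\]
Thus $\phi$ is an analytic diffeomorphism of the circle with $\frac12\le\phi'\le2$, and
\begin{equation}\label{eq:simple}
\text{$Y$ has zeros, and all of them are simple.}
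\end{equation}
The inverse $\phi^{-1}$ has the same properties.

Let $G=\{\operatorname{diag}(\pm1,\pm1)\}$ and $\Sym h=\sum_{\sigma\in G}h\circ\sigma$. The map $\Phi(\rho e_\theta)=\rho e_{\phi(\theta)}$ is bi-Lipschitz, commutes with $G$, and has Jacobian $\phi'$. Define $\Tr$ by $\widehat{\Tr g}=\hat g\circ\Phi$. This operator commutes with $G$, preserves real functions, and fixes radial functions. It is bounded in the Wiener norm $\|g\|_W=(2\pi)^{-2}\|\hat g\|_1$, which dominates $\|g\|_\infty$.

A pair $(f,g)$ of real, bounded, compactly supported, $G$-invariant functions is \emph{matched} if $f=\Tr g$. Equivalently, $\Rad_\theta[f]=\Rad_{\phi(\theta)}[g]$ for all $\theta$. An \emph{annulus} is a set $\{|x|\in I\}$ with an open interval $I\Subset(0,\infty)$. Constants $C,c>0$ may depend on the annuli involved and change from line to line.

\begin{lemma}\label{lem:supp}
Let $g=\sum_{j=0}^ng_j(r)\cos2j\vartheta$ with real $g_j\in C_c^\infty(I)$, and assume that
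\begin{equation}\label{eq:mom}
\int g_j(r)r^p\dd r=0\qquad\text{for all $j$ and all odd $p$ with $|p|<4n$}.
\end{equation}
Then $\Tr g$ is smooth and has compact support in $\{|x|\in I\}$.
\end{lemma}
\begin{proof}
For $0\le i\le2n$, put
$\Pi_i=\prod_{l=1}^{i}(\Eu-2l+1)\prod_{l=i+1}^{2n}(\Eu+2l-1)$.
By \eqref{eq:mom}, $rg_j$ is orthogonal in $L^2(\mathrm dr/r)$ to the kernel of the formal adjoint of $\Pi_j$. Hence $rg_j=\Pi_jH_j$ with $H_j\in C_c^\infty(I)$. By Lem.~\ref{lem:rec}, the functions $r^{-1}(\Pi_iH_j)\cos2i\vartheta$ have Fourier transforms $F_j(\rho)\cos2i\theta$, where $F_j$ does not depend on $i$. By \eqref{eq:phi}, $\cos2j\phi(\theta)$ is a linear combination of the $\cos2i\theta$ with $i\le2j$. So $\Tr g$ is a linear combination of these functions. \qed
\end{proof}

A wave of direction $\theta$ will be moved from $f$ to $g$ by $M_\theta=D\Phi(e_\theta)^{-\top}$, that is,
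\[
M_\theta(se_\theta+te_\theta^\perp)=se_{\phi(\theta)}+\frac{t}{\phi'(\theta)}e_{\phi(\theta)}^\perp,
\qquad\det M_\theta=\frac1{\phi'(\theta)}.
\]

\begin{lemma}\label{lem:twist}
For each $x\ne0$, the map $(x,\theta_1,\theta_2)\mapsto(M_{\theta_1}x,M_{\theta_2}x)$ is a local diffeomorphism at almost every $(\theta_1,\theta_2)$. The same holds with $M^{-1}$ in place of $M$.
\end{lemma}
\begin{proof}
Differentiating $\langle M_\theta x,e_{\phi(\theta)}\rangle=\langle x,e_\theta\rangle$ shows that $\partial_\theta M_\theta x$ is parallel to $e_{\phi(\theta)}^\perp$. It does not vanish identically. Otherwise $\langle y,e_{\phi(\theta)}\rangle=\langle x,e_\theta\rangle$ for a fixed $y$, which forces $|y|=|x|$ and $\phi'\equiv1$. By analyticity, it vanishes for only finitely many directions. Let $\theta_1\not\equiv\theta_2\pmod\pi$ avoid these. If $(\dot x,\dot\theta_1,\dot\theta_2)$ lies in the kernel of the differential, then $\dot x$ is parallel to both $e_{\theta_1}^\perp$ and $e_{\theta_2}^\perp$. So $\dot x=0$, and then $\dot\theta_1=\dot\theta_2=0$. For $M^{-1}$, use $\phi^{-1}$. \qed
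\end{proof}

\subsection{Localized Plane Waves}

\begin{lemma}\label{lem:wave}
For every annulus $A$, there is an open $G$-invariant set $\Omega\subset A\times\mathbb S^1$ with the following properties, where $\Omega_\theta=\{x:(x,\theta)\in\Omega\}$.
\begin{enumerate}
\item[i)] $\Omega$ contains all pairs $(re_\theta,\theta)$ with $r>0$ and $re_\theta\in A$. On $\Omega$, we have $M_\theta x\in A$ and $\langle x,e_\theta\rangle>0$.
\item[ii)] Let $\alpha\in C_c^\infty(\Omega_\theta)$ be real and $\tilde\alpha=\phi'(\theta)\,\alpha\circ M_\theta^{-1}$. There are matched pairs $(u_\omega,v_\omega)\in C_c^\infty(A)^2$ such that, uniformly as $\omega\to\infty$,
\begin{align*}
u_\omega&=\Sym\bigl(\alpha\cos(\omega\langle\cdot,e_\theta\rangle)\bigr)+o(1),\\
v_\omega&=\Sym\bigl(\tilde\alpha\cos(\omega\langle\cdot,e_{\phi(\theta)}\rangle)\bigr)+o(1).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
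Write $A=\{|x|\in I\}$, $e=e_{\phi(\theta)}$, and $w_\omega=\tilde\alpha\,\mathrm e^{\ii\omega\langle\cdot,e\rangle}$. As $\omega\to\infty$,
\[
\widehat{\Tr w_\omega}(\omega e_\theta+\zeta)
=\hat{\tilde\alpha}\bigl(\Phi(\omega e_\theta+\zeta)-\Phi(\omega e_\theta)\bigr)
\to\hat{\tilde\alpha}\bigl(D\Phi(e_\theta)\zeta\bigr)=\hat\alpha(\zeta).
\]
The convergence is dominated because $\Phi$ is bi-Lipschitz. Therefore $\Tr w_\omega-\alpha\,\mathrm e^{\ii\omega\langle\cdot,e_\theta\rangle}\to0$ in the Wiener norm. It remains to approximate $\Sym\operatorname{Re}w_\omega$ in that norm by functions $v_\omega$ as in Lem.~\ref{lem:supp}, and to put $u_\omega=\Tr v_\omega$.

Fix a compact interval $I_0\subset I$. We find $t_0>0$, independent of $\theta$, such that this is possible whenever $|y|\in I_0$ and $|\langle y,e^\perp\rangle|\le t_0$ on $\supp\tilde\alpha$. We may then let $\Omega$ consist of all $(x,\theta)$ with $x\in A$ and $\langle x,e_\theta\rangle>0$ for which $y=M_\theta x$ satisfies these conditions strictly for some $I_0$. A partition of unity handles general $\alpha$. Put $N=\lfloor c\omega\rfloor$ and $n=\lceil2t_0\omega\rceil$. The constants $C,c$ below do not depend on $\alpha$, $\theta$ or $t_0$.

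\emph{Smoothing.} We use Ehrenpreis cutoffs, cf.~\cite[Sec.~1.4]{Hor}. Let $\chi$ be a smooth even probability density supported in a sufficiently small disc around $0$. Set $\alpha_N=\tilde\alpha*(N^2\chi(N\cdot))^{*N}$. These functions are supported in a fixed compact subannulus of $A$ and converge to $\tilde\alpha$ in the Wiener norm. Placing one derivative on each factor gives $|\partial_e^k\alpha_N|\le\|\tilde\alpha\|_\infty(CN)^k$ for $k\le N$.

\emph{Truncation.} Let $\psi\in C_c^\infty(-2,2)$ be even and equal to $1$ on $[-1,1]$. Let $V$ multiply the $k$th circular harmonic by $\psi(k/n)$. Then $Vh(y)=\int h(O_{s/n}y)\check\psi(s)\dd s$, where $O_s$ is the rotation by $s$. Hence $V$ is uniformly bounded in the Wiener norm. By dominated convergence,
\[
\mathrm e^{-\ii\omega\langle y,e\rangle}Vw_\omega(y)\to
\tilde\alpha(y)\,\psi\bigl(\langle y,e^\perp\rangle/2t_0\bigr)=\tilde\alpha(y)
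\]
in $C^2$. The supports are bounded, so this also holds in the Wiener norm. Consequently,
\[
g:=V\Sym\bigl(\alpha_N\cos(\omega\langle\cdot,e\rangle)\bigr)=\sum_{j=0}^ng_j(r)\cos2j\vartheta
\]
satisfies $\|g-\Sym\operatorname{Re}w_\omega\|_W\to0$.

\emph{Correction.} Each integral in \eqref{eq:mom} is a bounded multiple of $\int h\,\alpha_N\cos(\omega\langle y,e\rangle)\dd y$, where $h=|y|^{p-1}\cos2j\vartheta$. This rational function is bounded by $C^n$ on a fixed complex neighborhood of $\overline A$. Cauchy's estimates and $N$ integrations by parts bound the integral by $\|\tilde\alpha\|_\infty C^n(CN/\omega)^N$. For small $c$, this is at most $\|\tilde\alpha\|_\infty C^n\mathrm e^{-N}$.

Fix a nonzero function $0\le\chi_0\in C_c^\infty(I)$. The coefficients of a polynomial of degree at most $8n$ are bounded by $C^n$ times its $L^2$ norm on a fixed interval. So the matrix $(\int\chi_0r^{p+p'}\dd r)_{p,p'}$ has an inverse of norm at most $C^n$. We can therefore enforce \eqref{eq:mom} by subtracting from each $g_j$ a combination of the functions $\chi_0r^p$. This changes $g$ by at most $\|\tilde\alpha\|_\infty C^n\mathrm e^{-N}$ in $C^2$, and hence in the Wiener norm. For small $t_0$, this bound tends to zero. \qed
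\end{proof}

\subsection{Removing Coupled Defects}

The \emph{defect} of a pair with values in $[0,1]$ is $D(f,g)=(f-f^2,\,g-g^2)$. A wave reduces both components at once, at the points $x$ and $M_\theta x$. We keep track of this as with H-measures \cite{Tar}. Fix $A$ and $\Omega$. For bounded $a\ge0$ vanishing outside $\Omega_\theta$, put
\[
[a,\theta]=\bigl(a,\ \phi'(\theta)^2\,a\circ M_\theta^{-1}\bigr).
\]
The two components have integrals $\int a$ and $\phi'(\theta)\int a$. Let $\Cone_A\subset L^1(A)^2$ be the closed convex cone generated by these pairs. It is $G$-invariant. Let $\Delta(E)$ be the $L^1$ distance from $E=(E_1,E_2)$ to $\Cone_A$.

A \emph{coupling} is either a finite sum $\sum_j[a_j,\theta_j]$ with $\theta_j\notin\frac\pi2\mathbb Z$, or an integral $[a]=\int[a(\cdot,\theta),\theta]\dd\theta$ with bounded $a\ge0$ on $\Omega$. Since $\Omega$ is open, either kind is dense in $\Cone_A$. Couplings can be \emph{trimmed} as follows. Let $E\ge0$, and let $Z=(Z_1,Z_2)$ be a coupling with $\|Z-E\|_1\le\eta$. Multiply its weights by
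\[
\min\{1,E_1/Z_1\}(x)\cdot\min\{1,E_2/Z_2\}(M_\theta x),
\]
where a factor is $1$ if its denominator vanishes. This gives a coupling $Z'\le E$ with $\|E-Z'\|_1\le C\eta$. Deleting the weights at which $E_1(x)\le\gamma$ or $E_2(M_\theta x)\le\gamma$ changes $Z'$ by at most $C\gamma$ in $L^1$. Below, weak convergence means weak-$*$ convergence in $L^\infty$, which is metrizable on bounded sets.

\begin{lemma}\label{lem:mix}
If $0\le E^k\le1$ and $E^k\to E$ weakly, then $\limsup_k\Delta(E^k)\le C\Delta(E)$.
\end{lemma}
\begin{proof}
Let $\gamma>0$. Trimming gives $[a]\le E$ with $\|E-[a]\|_1\le C(\Delta(E)+\gamma)$, where $a$ vanishes unless $E_1(x)>\gamma$ and $E_2(M_\theta x)>\gamma$. Put $h_i^k=E_i^k/E_i$ on $\{E_i>\gamma\}$, and $h_i^k=1$ elsewhere. These functions are uniformly bounded and tend weakly to $1$. Define $a^k(x,\theta)=a(x,\theta)h_1^k(x)h_2^k(M_\theta x)$.

By Lem.~\ref{lem:twist}, the image of $a(x,\theta_1)a(x,\theta_2)\dd x\dd\theta_1\dd\theta_2$ under $(M_{\theta_1}x,M_{\theta_2}x)$ has an integrable density $q$. With $h=h_2^k-1$, we obtain
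\[
\int\Bigl(\int a(x,\theta)h(M_\theta x)\dd\theta\Bigr)^2\dd x
=\iint q(y,y')h(y)h(y')\dd y\dd y'\to0.
\]
Thus $[a^k]_1-h_1^k[a]_1\to0$ in $L^1$. Since $h_1^k[a]_1\le E_1^k$, we have
\[
\|E_1^k-h_1^k[a]_1\|_1=\int\bigl(E_1^k-h_1^k[a]_1\bigr)\to\|E_1-[a]_1\|_1.
\]
The second component is treated in the same way, using $M^{-1}$. Let $\gamma\to0$. \qed
\end{proof}

A matched pair is \emph{strict on $A$} if both functions vanish outside $A$, take values in a compact subset of $(0,1)$ on $A$, and are continuous off finitely many centered circles.

\begin{proposition}\label{prop:osc}
Let $(f,g)$ be strict on $A$ with $D(f,g)\in\Cone_A$. Then $(f,g)$ is a weak limit of pairs that are strict on $A$ and whose defects tend to $0$ in $L^1$.
\end{proposition}
\begin{proof}
We show that, for every $\delta>0$, there is $c_\delta>0$ with the following property.
\begin{quote}
Let $(f,g)$ be strict with defect $E$, where $\|E\|_1\ge\delta$ and $\Delta(E)<\eta\le c_\delta$. Then every weak neighborhood of $(f,g)$ contains a strict pair whose defect $E'$ satisfies $\|E'\|_1\le\|E\|_1-c_\delta$ and $\Delta(E')<C\eta$.
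\end{quote}
This suffices. The number of steps needed to bring the defect below $\delta$ is bounded in advance, and the initial $\eta$ can be arbitrarily small.

Trimming gives a finite sum $\sum_j[a_j,\theta_j]\le E$ within distance $C\eta$ of $E$. Write $M_j=M_{\theta_j}$. Let $W_j$ be the open set of all $x\in\Omega_{\theta_j}$ such that $x$ and $M_jx$ avoid the exceptional circles, $E_1(x)>\gamma$, and $E_2(M_jx)>\gamma$. If $\gamma$ and $c_\delta$ are small in terms of $\delta$, then $\sum_j\int_{W_j}a_j\ge\delta/4$.

We next separate the directions in space. For each $k\in\mathbb N$, choose functions $\alpha_j\in C_c^\infty(W_j')$ with values in $[0,1]$ and supports $S_j$, successively in $j$, where
\[
W_j'=\Bigl\{x\in W_j:\ x\notin\bigcup_{i<j}S_i,\ \ M_jx\notin\bigcup_{i<j}M_iS_i\Bigr\}.
\]
We require that $\alpha_j^2$ has weak distance at most $1/k$ from $a_j\one_{W_j'}$, and that $|S_j|\le2\int\alpha_j^2$. Since $W_j'$ is open and $a_j\le1$, smoothed indicators of unions of small squares achieve this. The bound $\sum_j[a_j,\theta_j]\le\frac14$ gives
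\[
\sum_j\int_{W_j\setminus W_j'}a_j\le C\sum_i|S_i|\le C\sum_i\int\alpha_i^2.
\]
Along a subsequence in $k$, we therefore have weak limits $\alpha_j^2\to b_j$ with
\begin{equation}\label{eq:gain}
0\le b_j\le a_j,\qquad\sum_j\int b_j\ge c\delta.
\end{equation}

For fixed $k$, add to $(f,g)$ the waves of Lem.~\ref{lem:wave} with amplitudes $\lambda\alpha_j$, directions $\theta_j$ and frequencies $j\omega$, where $\lambda=\gamma/16$. The sets $S_j$ are disjoint, and so are the sets $M_jS_j$. Hence the leading terms sum to at most $\gamma/2$ in absolute value. They are supported where the respective image has values in $(\gamma,1-\gamma)$. The new pair is thus strict for large $\omega$, and it tends weakly to $(f,g)$.

In the square of the perturbation, products of different waves tend weakly to zero. Indeed, their frequency vectors differ even up to sign, except for a wave and its image under $-I$, whose supports are disjoint. The new defects therefore tend weakly to $E-\frac{\lambda^2}2\Sym\sum_j[\alpha_j^2,\theta_j]$. A diagonal sequence in $k$ and $\omega$ gives strict pairs that tend weakly to $(f,g)$ and whose defects tend weakly to
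\[
E^*=E-\tfrac{\lambda^2}2\Sym\sum_j[b_j,\theta_j].
\]
Their $L^1$ norms converge to $\|E^*\|_1\le\|E\|_1-c\lambda^2\delta$, by nonnegativity and \eqref{eq:gain}. Since $E=\frac14\Sym E$, the pair $E^*$ lies within $C\eta$ of $\Sym\sum_j[\frac14a_j-\frac{\lambda^2}2b_j,\theta_j]\in\Cone_A$. Lem.~\ref{lem:mix} completes the step. \qed
\end{proof}

\subsection{Absorbing the Errors}

Prop.~\ref{prop:osc} leaves a small defect that need not belong to the cone. The next result repairs this by adding a small constant on a slightly larger annulus. This is where \eqref{eq:simple} enters.

\begin{proposition}\label{prop:abs}
Let $A_0\Subset A$ be annuli. There is $C$ such that $E+\beta(\one_A,\one_A)\in\Cone_A$ whenever $0\le E\in L^2(A_0)^2$ and $\beta\ge C\|E\|_2$.
\end{proposition}
\begin{proof}
Let $(P,Q)\in L^\infty(A)^2$ define a functional that is nonnegative on $\Cone_A$. Then
\begin{equation}\label{eq:dual}
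P(x)+\phi'(\theta)Q(M_\theta x)\ge0\qquad\text{for almost all }(x,\theta)\in\Omega.
\end{equation}
Put $s_0=\int_A(P+Q)$, and let $P_\pm,Q_\pm\ge0$ denote the positive and negative parts. By the Hahn--Banach theorem, it suffices to prove the Harnack-type estimate
\begin{equation}\label{eq:harnack}
\|P_-\|_{L^2(A_0)}+\|Q_-\|_{L^2(A_0)}\le Cs_0.
\end{equation}
Exchanging $P$ and $Q$ and replacing $\phi$ by $\phi^{-1}$ preserves the form of \eqref{eq:dual}, with a domain that is again an open neighborhood of the radial pairs. So we only estimate $P_-$.

\emph{A one-step inequality.} Define $S(re_u)=P(re_u)+\phi'(u)Q(re_{\phi(u)})$, so that $\int_AS=s_0$. For small $t\in\R$, write $M_{u-t}(re_u)=r'e_{\phi(u')}$. Explicitly,
\[
\phi(u')=\phi(u-t)+\arctan\frac{\tan t}{\phi'(u-t)},\qquad
\frac{r'}r=\sqrt{1+Y(u-t)\sin^2t}.
\]
Letting $t\to0$ in \eqref{eq:dual}, with convergence in $L^1_{\rm loc}(A)$, shows that $S\ge0$. With $\kappa=\phi'(u-t)/\phi'(u')$, inequality \eqref{eq:dual} also gives
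\begin{equation}\label{eq:step}
P_-(re_u)\le\kappa\,(P_-+S)(r'e_{u'}).
\end{equation}
Taylor expansion yields, uniformly in $u$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
u'&=u+Y(u)\,t+\tfrac14Y'(u)(Y(u)-3)\,t^2+O(t^3),\\
\kappa&=1+\tfrac12Y'(u)\,t+O(t^2),\qquad\log(r'/r)=O(t^2).
\end{aligned}
\end{equation}
For a compact interval $J$ of logarithmic radii of $A$, let $J_h$ be its closed $h$-neighborhood, and put
\[
F_J(u)=\int_JP_-(\mathrm e^\tau e_u)\dd\tau,\qquad
\bar S(u)=\int S(\mathrm e^\tau e_u)\dd\tau,
\]
where the second integral runs over all logarithmic radii of $A$. Then $\|\bar S\|_1\le Cs_0$. Integrating \eqref{eq:step} gives
\begin{equation}\label{eq:step2}
F_J(u)\le\kappa\bigl(F_{J_{Ct^2}}(u')+\bar S(u')\bigr).
\end{equation}
For $u$ outside a null set, this holds for almost all small $t$, simultaneously for all $J$ in a fixed compact range.

Let $\eps>0$ be small. By \eqref{eq:simple}, the coefficients of $t$ and $t^2$ in the expansion of $u'$ never vanish together. As $t$ runs through $[\eps,2\eps]$ or through $[-2\eps,-\eps]$, the point $u'$ therefore covers an interval of length at least $c\eps^2$. By Markov's inequality, either range contains a $t$ for which \eqref{eq:step2} holds, $u'$ avoids any prescribed null set, and $\bar S(u')\le C\eps^{-2}s_0$. Such steps can be repeated.

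\emph{Contraction.} Let $u_t$ be the flow of $\dot u=Y(u)$ starting at $u$, and put $\Gamma(u,T)=\frac12\int_0^TY'(u_t)\dd t$. If $Y(u)\ne0$, then $u_T$ approaches a zero of $Y$, so $\Gamma(u,T)=\frac12\log(Y(u_T)/Y(u))\to-\infty$ as $T\to\infty$. If $Y(u)=0$, then $\Gamma(u,T)=TY'(u)/2$ with $Y'(u)\ne0$. By compactness, there is a finite set of times, of either sign, such that every $u$ satisfies $\Gamma(u,T)<-\log4$ for one of them.

Starting from almost any $u$, take steps as above with the sign of $T$, until their sum is within $2\eps$ of $T$. There are $O(1/\eps)$ steps. By \eqref{eq:taylor}, they follow the flow with error $O(\eps)$ and change the logarithmic radius by $O(\eps)$. The partial products of the factors $\kappa$ are bounded, and the full product is $\mathrm e^{\Gamma(u,T)+O(\eps)}\le\frac12$. Hence
\[
\|F_J\|_\infty\le\tfrac12\|F_{J_{C\eps}}\|_\infty+C\eps^{-3}s_0.
\]
Iterate this with $\eps=\eps_0/k^2$, $k=1,2,\dots$, where $\eps_0$ is so small that all intervals stay in a fixed compact range. Since $P$ is bounded and $\sum_k2^{-k}k^6<\infty$, we get $\|F_J\|_\infty\le Cs_0$. For every annulus $A_1\Subset A$, it follows that $\|P_-\|_{L^1(A_1)}\le Cs_0$. By the definition of $S$, also $\|Q_+\|_{L^1(A_1)}\le Cs_0$.

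\emph{Gain of integrability.} Choose $A_0\Subset A_1\Subset A$ and $x_0\in\overline{A_0}$. By Lem.~\ref{lem:twist}, there are nearly radial directions $\theta_1,\theta_2$ such that $(M_{\theta_1}x,M_{\theta_2}x)$ maps a neighborhood of $(x_0,\theta_1,\theta_2)$ diffeomorphically into $A_1\times A_1$. Almost everywhere near this point, \eqref{eq:dual} gives
\[
P_-(x)^2\le4\,Q_+(M_{\theta_1}x)\,Q_+(M_{\theta_2}x).
\]
Integration over a small product neighborhood bounds $\int P_-^2$ near $x_0$ by $Cs_0^2$. A finite cover of $\overline{A_0}$ proves \eqref{eq:harnack}. \qed
\end{proof}

\subsection{Two Sets with the Same X-rays}

\begin{theorem}\label{thm:flex}
Let $\phi$ be the analytic diffeomorphism \eqref{eq:phi}. Every annulus contains measurable sets $K,L$ of positive area, symmetric in both coordinate axes, such that
\[
\Rad_\theta[\one_K]=\Rad_{\phi(\theta)}[\one_L]\quad\text{for all }\theta,
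\qquad\text{but}\qquad\mu_L\notin[\mu_K].
\]
For each of the two sets, the normalized slices with $0\le\theta\le\pi/2$ are pairwise distinct.
\end{theorem}
\begin{proof}
Choose annuli $A_0\Subset A_1\Subset\cdots$ inside the given one. Let $C_n$ be the constant of Prop.~\ref{prop:abs} for $A_n\Subset A_{n+1}$. Put $\beta_n=4^{-n-1}$, and choose $0<\delta_n\le\beta_n$ with $C_n\delta_n^{1/2}\le\beta_n/4$. Let $\ell(g)=\int g\,r^4\cos2\vartheta\dd x$. We construct pairs $(f_n,g_n)$ that are strict on $A_n$, with $\|D(f_n,g_n)\|_1\le\delta_n$ and $\ell(g_n)>0$.

To start, choose $v=h(r)\cos2\vartheta\in C_c^\infty(A_0)$ such that $h$ is orthogonal to $r^{\pm1}$ and $r^{\pm3}$, while $\int hr^5\dd r>0$. By Lem.~\ref{lem:supp}, $u=\Tr v\in C_c^\infty(A_0)$. Scale so that $|u|,|v|\le\frac12$. Then $(f_0,g_0)=\eps(\one_{A_0}+u,\one_{A_0}+v)$ works for small $\eps>0$.

Given $(f_n,g_n)$, set
\[
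(f_n',g_n')=(1-\beta_n)(f_n,g_n)+\tfrac12\beta_n(\one_{A_{n+1}},\one_{A_{n+1}}).
\]
This pair is strict on $A_{n+1}$, and its defect is
\[
(1-\beta_n)^2D(f_n,g_n)+\tfrac14\beta_n(2-\beta_n)(\one_{A_{n+1}},\one_{A_{n+1}}).
\]
By Prop.~\ref{prop:abs}, this defect lies in $\Cone_{A_{n+1}}$. Prop.~\ref{prop:osc} provides a strict pair $(f_{n+1},g_{n+1})$ with defect at most $\delta_{n+1}$ in $L^1$, in any weak neighborhood of $(f_n',g_n')$. For $0\le f\le1$, we have
\[
\|f-f_n'\|_2^2\le\int(f-f_n')(1-2f_n')+\int f_n'(1-f_n').
\]
A suitable choice of the neighborhood therefore ensures that
\[
\|f_{n+1}-f_n'\|_2^2+\|g_{n+1}-g_n'\|_2^2\le C\beta_n,\qquad
\ell(g_{n+1})\ge(1-\beta_n)^2\ell(g_n),
\]
with $C$ independent of $n$. The sequence converges in $L^2$ to a matched pair with zero defect. This is a pair $(\one_K,\one_L)$, and $\ell(\one_L)>0$.

It remains to compare the affine classes. By symmetry, the moment of order $2k$ of an X-ray of either set is a polynomial of degree at most $k$ in $\cos2\theta$. The polynomial for $K$ is the polynomial for $L$ composed with the quadratic $B$. For $k=1$, both are therefore constant. Thus $\mu_K$ and $\mu_L$ are centered with the same scalar covariance, and any affine equivalence between them is orthogonal. For $k=2$, the polynomial for $L$ has degree at most one, and exactly one because $\ell(\one_L)\ne0$. The fourth moments of $L$ and $K$ thus have trigonometric degrees $2$ and $4$, which excludes an orthogonal equivalence. Both are strictly monotone on $[0,\pi/2]$, which proves the last assertion. \qed
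\end{proof}

The only repetitions among the slices of these sets are those forced by their mirror symmetries. The identity $\NR_\theta[\mu_K]=\NR_{\phi(\theta)}[\mu_L]$ has the following immediate consequence.

\begin{corollary}
No function of the NR-CDT that is invariant under analytic, orientation-preserving reparametrizations of the directions separates all affine classes of binary images. This covers the set-based aggregations of \cite{BBB2,SBK} and aggregation by total variation \cite{BBB2}, also when they are applied jointly to all quantile levels.
\end{corollary}

\section{Convex Bodies in Higher Dimensions}

In $\R^d$, slices are indexed by unit vectors. Let $\Lambda^*(\mu)$ be the law of the slice of a whitened representative of $[\mu]$ in a uniformly random direction. This affine invariant has support $\Lambda(\mu)$, and it determines every feature that averages single whitened slices. Distributions of scalar data of convex bodies, such as section volumes, are studied in \cite{KYZ}. To match entire slices, we use two pencils of matrices with the same determinant, a device familiar from isospectral geometry \cite{GW}.

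\begin{theorem}\label{thm:convex}
For every $d\ge3$, there are affinely inequivalent, origin-symmetric compact sets $K,L\subset\R^d$ with analytic boundaries and $\Lambda^*(\mu_K)=\Lambda^*(\mu_L)$. For $d\ge4$, they can be chosen convex, positively curved, and arbitrarily close to the unit ball.
\end{theorem}
\begin{proof}
For $n\ge3$, let $Q_1,Q_2$ be the symmetric $n\times n$ matrices of the forms $2\xi_1\xi_3$ and $2\xi_2\xi_3$. Let $\tilde Q_1,\tilde Q_2$ be those of $\xi_1^2-\xi_2^2$ and $2\xi_1\xi_2$. Both pairs satisfy
\begin{equation}\label{eq:det}
\det(c_0I+c_1Q_1+c_2Q_2)=c_0^{n-2}(c_0^2-c_1^2-c_2^2).
\end{equation}
Their common kernels have dimensions $n-3$ and $n-2$, so the pairs are not orthogonally conjugate.

Let $d=n+1\ge4$ and $S_t=I+\eps(t^2Q_1+t^4Q_2)$. Define
\[
K=\{(x,t)\in\R^n\times[-1,1]:\ x^\top S_t^{-1}x+t^2\le1\},
\]
and define $\tilde S_t$ and $L$ in the same way from $\tilde Q_1,\tilde Q_2$. For small $\eps>0$, these are analytic, positively curved perturbations of the ball. Write the Fourier transform of the unit ball $\mathbb B^n$ as $H(|\xi|^2)$. Then
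\[
\hat\one_K(\xi,\tau)=\int_{-1}^1\mathrm e^{-\ii\tau t}(1-t^2)^{n/2}\sqrt{\det S_t}\;H\bigl((1-t^2)\,\xi^\top S_t\xi\bigr)\dd t.
\]
The normalized slice in the direction of $(\xi,\tau)$ is thus a function of
\[
q=(|\xi|^2,\ \xi^\top Q_1\xi,\ \xi^\top Q_2\xi,\ \tau).
\]
By \eqref{eq:det}, the slice of $L$ is the same function of the corresponding vector $\tilde q$. The covariance of $\mu_K$ is block diagonal with blocks $\Sigma=c_0I+c_1Q_1+c_2Q_2$ and $c_3$. That of $\mu_L$ has the same coefficients $c_i$.

A uniform direction after whitening corresponds to a centered Gaussian vector $(\xi,\tau)$ with covariance $\Sigma_{\mu_K}^{-1}$. For small $Z$ in the span of $I,Q_1,Q_2$, we have
\[
\mathbb E\,\mathrm e^{\xi^\top Z\xi}=\bigl(\det\Sigma/\det(\Sigma-2Z)\bigr)^{1/2}.
\]
By \eqref{eq:det} and the independence of $\tau$, the vectors $q$ and $\tilde q$ have the same law. Hence $\Lambda^*(\mu_K)=\Lambda^*(\mu_L)$.

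An affine equivalence would be linear, by origin symmetry. The boundary of $K$ lies in the zero set of $x^\top\operatorname{adj}(S_t)x-(1-t^2)\det S_t$. This polynomial is irreducible, since it defines a nondegenerate quadric over $\C(t)$ and the diagonal entries of $\operatorname{adj}(S_t)$ have no common zero. It has degree $10$, and its leading form is divisible by $t^8$. The same holds for $L$. An equivalence must therefore preserve the coordinate $t$ up to a factor, which is $\pm1$. It also preserves the centers of the sections, so it has the form $(x,t)\mapsto(Ox,\pm t)$ with $OS_tO^\top=\tilde S_t$. Then $O$ is orthogonal and conjugates the two pairs, a contradiction.

For $d=n=3$, use the three strictly nested ellipsoids
\[
K_0=4\mathbb B^3,\qquad K_1=2(I+\tfrac12Q_1)^{1/2}\mathbb B^3,\qquad K_2=(I+\tfrac12Q_2)^{1/2}\mathbb B^3.
\]
Let $K$ be the closure of $(K_0\setminus K_1)\cup K_2$, and define $L$ analogously. Since $\one_K=\one_{K_0}-\one_{K_1}+\one_{K_2}$ almost everywhere, the same computation shows that the laws agree. An affine equivalence would match the three boundary components in order, and would again conjugate the pairs orthogonally. \qed
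\end{proof}

\section{Conclusion}

For planar binary images without turning directions, the unlabelled normalized slices determine the affine class, with no whitening, alignment or boundary regularity. Mirror symmetry can destroy this uniqueness, even when the slices are known in order. From dimension four on, uniqueness fails for analytic convex bodies, even when the law of the whitened slices is known. In both counterexamples, the orbit representation of \cite{SBK} retains information that pooling of the stated kind cannot recover.

The sets in Thm.~\ref{thm:flex} are only shown to be measurable, and we do not know whether they can have finite perimeter. Thm.~\ref{thm:rigid} gives no uniform separation margin. The case of convex bodies in $\R^3$ is not settled here.

\begin{thebibliography}{99}
\bibitem{BB} Basu, S., Bresler, Y.: Uniqueness of tomography with unknown view angles. IEEE Trans. Image Process. \textbf{9}, 1094--1106 (2000)
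\bibitem{BBB1} Beckmann, M., Beinert, R., Bresch, J.: Max-normalized Radon cumulative distribution transform for limited data classification. In: SSVM 2025. LNCS, vol.~15667, pp. 241--254. Springer (2025)
\bibitem{BBB2} Beckmann, M., Beinert, R., Bresch, J.: Generalizations of the normalized Radon cumulative distribution transform for limited data recognition. J. Math. Imaging Vis. \textbf{68}, 45 (2026)
\bibitem{Cor} Cormack, A.M.: Representation of a function by its line integrals, with some radiological applications. J. Appl. Phys. \textbf{34}, 2722--2727 (1963)
\bibitem{DS} De Lellis, C., Sz\'ekelyhidi, L.: The Euler equations as a differential inclusion. Ann. of Math. \textbf{170}, 1417--1436 (2009)
\bibitem{Gon} Goncharov, A.B.: Methods of integral geometry and recovering a function with compact support from its projections in unknown directions. Acta Appl. Math. \textbf{11}, 213--222 (1988)
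\bibitem{GW} Gordon, C.S., Wilson, E.N.: Continuous families of isospectral Riemannian metrics which are not locally isometric. J. Differential Geom. \textbf{47}, 504--529 (1997)
\bibitem{GKRS} Gutmann, S., Kemperman, J.H.B., Reeds, J.A., Shepp, L.A.: Existence of probability measures with given marginals. Ann. Probab. \textbf{19}, 1781--1797 (1991)
\bibitem{HS} Hong, H., Schicho, J.: Algorithms for trigonometric curves (simplification, implicitization, parameterization). J. Symbolic Comput. \textbf{26}, 279--300 (1998)
\bibitem{Hor} H\"ormander, L.: The Analysis of Linear Partial Differential Operators I. Springer, 2nd edn. (1990)
\bibitem{KYZ} Kim, J., Yaskin, V., Zvavitch, A.: Distribution functions of sections and projections of convex bodies. arXiv:1512.07289 (2015)
\bibitem{KPR} Kolouri, S., Park, S.R., Rohde, G.K.: The Radon cumulative distribution transform and its application to image classification. IEEE Trans. Image Process. \textbf{25}, 920--934 (2016)
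\bibitem{LY} Lamberg, L., Ylinen, L.: Two-dimensional tomography with unknown view angles. Inverse Probl. Imaging \textbf{1}, 623--642 (2007)
\bibitem{Pan} Panaretos, V.M.: On random tomography with unobservable projection angles. Ann. Statist. \textbf{37}, 3272--3306 (2009)
\bibitem{SBK} Sonis, C., Bresch, J., Kutyniok, G.: From affine transformations to orthogonal orbits: A Radon--CDT metric on affine classes. arXiv:2611.40043 (2026)
\bibitem{Tar} Tartar, L.: H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. Proc. Roy. Soc. Edinburgh Sect. A \textbf{115}, 193--230 (1990)
\end{thebibliography}

\end{document}
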